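# Recursive Bayes Nets Learned by Counting Match Diffuse Markov Logic Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract** A Bayes net with recursive dependencies can be fitted to a relational database by counting, but its ground graph is cyclic and its score is only a pseudo-likelihood. A Markov Logic Network (MLN) has a true likelihood, which is intractable. We prove that counting loses almost nothing against MLNs that have *bounded width* (bounded total clause weight per atom) and are *diffuse* (the interactions of a typical atom are spread over many neighbours). Given the ground clauses and a width bound, we construct one recursive net with $O(1/\varepsilon)$ randomly selected parents per atom. On every fully observed database, its frequency estimates define a normalized model whose log-likelihood per atom is at most $\varepsilon+o(1)$ below that of the best such MLN on those clauses. No assumption is made on how the data were generated. For the pseudo-likelihood, the order $1/\varepsilon$ is optimal. We also show that for a Parametrized Bayes net in main functor form, with injective groundings and large enough ranges, cycles inflate the score by $\Theta(n^e)$ in the worst case. Here $n$ is the population size and the integer $e$ can be read off the rules.

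## 1 Introduction: Counting, Cycles and Likelihood

Facts in a relational database are often predicted by other facts of the same kind. The standard example is the recursive rule
$$Smokes(X)\leftarrow Smokes(Y),\,Friend(X,Y).$$
Schulte, Khosravi and Man [1] learn such rules with directed models. They fit a Parametrized Bayes net [2] by maximizing a random selection pseudo-likelihood [3], and then moralize it into an MLN [4]. In their experiments this predicted better than two MLN structure learners. Their work raises three questions.

(1) *Is the score a likelihood?* In a cyclic ground graph two facts can each explain the other, so a high score might reflect only circular reasoning. We bound this effect and find its order of growth.

(2) *How much is lost against undirected learning?* We construct a recursive net whose frequency estimate $\hat\theta$ satisfies
$$\log P_{\hat\theta}(x)\ \ge\ \max_\phi\,\log M_\phi(x)-\big(\varepsilon+o(1)\big)N$$
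for every database $x$ with $N$ atoms. Here $P_{\hat\theta}$ is the moralized net, and $M_\phi$ ranges over the MLNs of width at most $W$ on a given diffuse system of clauses. The size of the net's table does not depend on $N$. The MLNs may have phase transitions, and their likelihoods may be NP-hard to approximate.

(3) *How many parents are needed?* For fixed width, range and clause length, $O(1/\varepsilon)$ parents suffice. For the pseudo-likelihood this order is necessary, already for an MLN with one triangle formula.

*Paper Organization.* After related work and notation, Section 4 treats cycles. Section 5 gives the construction and the main theorem, and Section 6 gives the lower bound. All proofs of numbered results are in Section 8.

*Contributions.*

1. A guarantee, valid for every database, that counting competes with maximum likelihood for diffuse MLNs of bounded width (Theorem 2, Corollary 1).
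2. A version for link data that also covers latent classes (Theorem 3), and a matching lower bound on the rate (Theorem 4).
3. The growth exponent of the worst-case normalizing constant of a recursive Parametrized Bayes net, for injective groundings and large enough ranges (Theorem 1).

## 2 Related Work

*Directed Relational Models.* Ramon et al. [5] remove cycles by searching for an order of the ground atoms. The paper [1] keeps the cycles, relates them to stratification and introduces the main functor form. Later work uses frequency-scaled weights for prediction [6] and develops locally consistent scores [7]. These papers do not bound the learned model's likelihood against that of the best MLN.

*Learning Undirected Models.* Besag's pseudo-likelihood [8] can estimate parameters from a single network when the data come from the model class [9,10] or are weakly dependent [11]. Closed-form estimators exist for bounded neighbourhoods with many independent samples [12], and for converting dependency networks [13]. We know of no earlier closed-form estimator that competes with maximum likelihood over our class on every single database.

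*Mean-Field Theory.* For diffuse interactions, the partition function is known to be well approximated by an optimization over product measures [14–16]. Gibbs measures of low complexity are close, on average, to mixtures of product measures [17,18]. Those mixtures depend on the weights and have separate parameters for each atom. Our comparison holds pointwise, uses one table of constant size, and has a structure that is independent of the weights.

*Sources of the Techniques.* Averaging over tractable or acyclic structures is a familiar device [19–21]. Lemma 1 is a randomized analogue of the feedback vertex set bound for guessing numbers [22], and persistent variables come from Datalog [23]. Proposition 1 is a mean-field relative of likelihood estimators that reverse a Markov transition [24]. Algorithm 1 uses the exponential Bernoulli race [25]. Theorem 3 combines an entropy increment [26] with a block entropy argument in the manner of Ziv and Lempel [27]. Theorem 4 uses signed triangles in random geometric graphs [28].

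## 3 Background and Notation

Let $\mathcal V$ be a set of $N$ ground atoms with a common range $\Sigma$ of size $q\ge2$. A **database** is an assignment $x\in\Sigma^{\mathcal V}$. Any other facts, such as a given friendship graph, are fixed and known. We write $V$ for a uniformly random atom and $H$ for entropy. Logarithms are natural.

### 3.1 Recursive Bayes Nets

A **Parametrized Bayes net** (PBN) has nodes of the form $f(X_1,\dots,X_j)$. It is in **main functor form** if each functor has one main node and its other nodes have no parents [1]. Each functor then has one rule. A ground atom obtains its parents by a random choice of the remaining variables of that rule.

We also allow a random choice among rules, and choices that follow links. A **net** $B$ gives each atom $v$ a distribution $\pi_v$ over **groundings** $\gamma=(a,u_1,\dots,u_j)$. Here $a$ is a label from a finite set, and the atoms $u_i$ are the parents. The distribution $\pi_v$ does not depend on $x$. The **context** of $\gamma$ is
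$$c(\gamma,x)=(a,x_{u_1},\dots,x_{u_j}).$$
All atoms share one conditional probability table $\theta(\sigma\mid c)$. For a PBN the label is the functor. An atom may be selected as its own parent, which counts as a cycle.

### 3.2 Pseudo-Likelihood and Moralization

The **pseudo log-likelihood** is
$$L_\theta(x)=\sum_{v}\mathbb E_{\gamma\sim\pi_v}\log\theta\big(x_v\mid c(\gamma,x)\big).$$
This is the score of [3] with two adjustments. Only main nodes are scored, and each is weighted by its number of ground atoms.

Let $C$ be the random context of $V$. The score is maximized by the conditional frequencies $\hat\theta(\sigma\mid c)=\Pr(x_V=\sigma\mid C=c)$, and its maximum is
$$L^*(x)=-N\,H(x_V\mid C).$$

The **moralized net** is $P_\theta(x)=\exp(L_\theta(x))/Z_\theta$, where $Z_\theta=\sum_x\exp L_\theta(x)$. Its clause weights are log conditional probabilities, scaled by selection probabilities. We define the **price of cycles** as
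$$\Gamma(B)=\sup_\theta\log Z_\theta .$$
Thus $\log P_\theta(x)\ge L_\theta(x)-\Gamma(B)$. The uniform table gives $\Gamma\ge0$, and $L_\theta\le0$ gives $\Gamma\le N\log q$.

### 3.3 Markov Logic Networks

Fix $s\ge2$. A **clause system** is a finite collection of ground clauses $g$. Each is a list of at most $s$ distinct atoms, with a type from a finite set and a mass $\omega(g)>0$. Clauses of one type have equal length. We require
$$\sum_{g\ni v}\omega(g)\le1\qquad\text{for every atom }v.$$
An **MLN of width at most** $W>0$ assigns to each type a potential with values in $[-W,0]$. Writing $\phi_g$ for the potential of the type of $g$, we set
$$U(x)=\sum_g\omega(g)\,\phi_g(x_g),\qquad M_\phi(x)=\exp(U(x))/Z_\phi .$$
Adding a constant to a potential changes nothing, so only the length of the interval matters. The potentials are otherwise arbitrary, so maximizing over $\phi$ chooses both the formulas on these atoms and their weights. Bounded width is a standard assumption in learning Markov networks [29].

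Let
$$\omega(u,v)=\sum_{g\ni u,v}\omega(g),\qquad \eta_u=\max_{v\ne u}\omega(u,v),\qquad \eta=\frac1N\sum_u\eta_u .$$
A sequence of clause systems is **diffuse** if $\eta\to0$.

*Example.* Take one atom $Smokes(u)$ per person in a friendship graph with degrees $d_u\ge1$. Give each unit clause mass $1/2$ and each friendship mass $1/(2\max(d_u,d_v))$. Then $\eta_u\le1/d_u$. The system is diffuse whenever most degrees tend to infinity, however slowly.

## 4 The Price of Cycles

The pseudo-likelihood depends only on the separate distributions $\pi_v$. We may therefore coordinate the choices of different atoms so that few cycles arise.

**Lemma 1** *Couple the groundings $\gamma_v\sim\pi_v$ in any way. Let $F$ be a random set of atoms, chosen without reference to $x$, that meets every cycle of the resulting ground graph. Then for every $\theta$ there is a mixture $Q_\theta$ of acyclic ground Bayes nets such that*
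$$\log Q_\theta(x)\ge L_\theta(x)-\mathbb E|F|\log q\qquad\text{for all }x.$$
*In particular, $\Gamma(B)\le\mathbb E|F|\log q$.*

*Example.* Suppose each person's parent is one uniformly random friend. Order the people at random and let each select their earliest friend. Taking $F$ to be the people who precede all their friends gives
$$\Gamma\le\log q\sum_v\frac1{d_v+1}.$$
On disjoint cliques, the table that copies the parent attains this bound.

### 4.1 Persistence

Consider a PBN in main functor form on $n$ individuals, with no constants or repeated variables inside a node. In this subsection groundings are uniform and **injective**: distinct variables denote distinct individuals.

**Definition 1** For $j\ge0$, the graph $G_j$ has a vertex $(f,I)$ for each functor $f$ and each set $I$ of $j$ argument positions. It has an edge $(f,I)\to(f',I')$ if the variables at positions $I$ of the main node of $f$ occupy the positions $I'$ in one of its parents with functor $f'$. The **persistence** $e$ is the largest $j$ for which $G_j$ has a directed cycle.

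The graph $G_0$ is acyclic exactly when the net is strictly stratified in the sense of [1].

**Theorem 1** *Let $B$ be such a PBN, and let $n$ be at least its number of variables. If $B$ is strictly stratified, then $\Gamma(B)=0$. Otherwise $\Gamma(B)=O(n^e)$. If some simple cycle of $G_e$ contains no functor more than $\log_2q$ times, then also $\Gamma(B)\ge\binom ne\log2$. This condition holds for all large enough $q$.*

In the following examples $q=2$ suffices.

| Rule | Price of cycles |
|---|---|
| $Smokes(X)\leftarrow Smokes(Y),Friend(X,Y)$ | $\Theta(1)$ |
| $Friend(X,Z)\leftarrow Friend(X,Y),Friend(Y,Z)$ | $\Theta(n)$ |
| $Friend(X,Y)\leftarrow Friend(Y,X)$ | $\Theta(n^2)$ |

There are about $n^2$ link atoms. The score is therefore safe for transitivity, whereas for reciprocity it can be inflated by a constant per atom.

## 5 Recursive Nets That Match Markov Logic Networks

We first bound an MLN's likelihood from above without its partition function. Extend $\phi_g$ and $U$ to families $\mu=(\mu_v)$ of distributions on $\Sigma$ by taking expectations under the product measure. Write $\delta_\sigma$ for the point mass at $\sigma$.

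**Proposition 1** *Fix an MLN and a database $x$. Suppose that the distributions $\mu_v(t)$, for $0\le t\le1$, satisfy*
$$\mu_v(t)=(1-t)\,\delta_{x_v}+\int_0^tp_{v,t'}\,dt',\tag{1}$$
*where*
$$p_{v,t}(\sigma)\propto\exp h_{v,t}(\sigma),\qquad h_{v,t}(\sigma)=\sum_{g\ni v}\omega(g)\,\phi_g\big(\sigma,\mu_{g\setminus v}(t)\big).\tag{2}$$
*Here $\sigma$ is placed at the position of $v$. Then*
$$\log M_\phi(x)\le\sum_v\int_0^1\log p_{v,t}(x_v)\,dt.$$

Equation (1) is a mean-field version of one sweep of Gibbs sampling in random order, started at the database. At $t=0$ the integrands sum to Besag's pseudo log-likelihood. The sweep need not come close to equilibrium.

### 5.1 The Sweep Net

We turn this bound into a net by tracing the sweep backwards in time. Let $D$ be the sum of independent Poisson($W$) numbers drawn up to the first zero. Put
$$\lambda=(s-1)\sqrt{\mathbb E D^2},\qquad \Lambda=\sum_{j\ge0}\frac{\lambda^j}{\sqrt{j!}}.$$
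These constants are finite and depend only on $s$ and $W$.

**Algorithm 1: Selecting a grounding in the sweep net $B_b$**

*Input:* an atom $v$, the clause system, $W$, and an integer $b\ge1$.

1. Draw $t$ uniformly from $[0,1]$ and call Select$(v,t)$ independently $b$ times.
2. If the total number of Select calls exceeds $2\Lambda b$, return the label *overflow* and no parents.
3. Otherwise return the list of parents. The label is the tree of calls, with its rounds and records, but without times or atom names.

*Select$(u,t)$.* Draw a clause $g\ni u$ with probability $\omega(g)$, and no clause with the remaining probability. Record the type of $g$ and the position of $u$, or that no clause was drawn. Call Probe$(w,t)$ for every other atom $w$ of $g$.

*Probe$(w,t)$.* Draw $t'$ uniformly from $[0,1]$. If $t'>t$, append $w$ to the parents. Otherwise draw Poisson($W$) numbers $\ell_1,\ell_2,\dots$ up to the first zero. In round $i$, call Select$(w,t')$ a total of $\ell_i$ times.

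All calls use fresh randomness. The algorithm reads neither $x$ nor $\phi$. It returns at most $2(s-1)\Lambda b$ parents. For fixed $q$, $s$, $W$ and set of types, the table has $2^{O(b)}$ entries.

*Example of Algorithm.* Suppose $Smokes(Anna)$ draws time $0.6$. One call selects her friend Bob, who draws $0.8$, so $Smokes(Bob)$ becomes a parent. Another selects Carla, who draws $0.2$. Carla's value is not read, and a random number of her friends are probed at time $0.2$ instead.

**Theorem 2** *For every clause system, every $W>0$ and every integer $b\ge1$, the sweep net has the following properties.*

*(a) For every MLN $\phi$ of width at most $W$ there is a table $\theta_\phi$ such that, for all databases $x$,*
$$L_{\theta_\phi}(x)\ge\log M_\phi(x)-N\,\frac{W^2/8+\log q}{b}.$$

*(b) $\Gamma(B_b)\le2N\,(s\Lambda^2b^2\eta)^{1/(s+1)}\log q$.*

The frequency table scores at least as well as every $\theta_\phi$, so the learner never needs to find $\phi$. Let
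$$\varepsilon_b=\frac{W^2/8+\log q}{b}+2\,(s\Lambda^2b^2\eta)^{1/(s+1)}\log q .$$
For fixed $b$, the second term tends to zero on diffuse systems.

**Corollary 1** *Let $\hat\theta$ be the frequency table of $B_b$ on $x$, and let $\kappa$ be its number of entries. Let $\phi$ range over MLNs of width at most $W$ on the clause system.*

*(a) For every database $x$,*
$$\log P_{\hat\theta}(x)\ge\max_\phi\log M_\phi(x)-N\varepsilon_b .$$
*The same bound holds for a mixture $Q_{\hat\theta}$ of acyclic ground nets.*

*(b) If $x$ is drawn from some $M_\phi$, then with probability at least $1-\alpha$,*
$$|L^*(x)-\log M_\phi(x)|\le N\varepsilon_b+q+\kappa\log(N+1)+\log(1/\alpha).$$

### 5.2 Links and Latent Classes

For link data a simpler net gives polynomial constants. The atoms are now the $N=\binom n2$ **dyads**, or pairs of individuals from $\{1,\dots,n\}$. The value of a dyad records all links between its members, read from the smaller to the larger. Individuals may have known attributes with finitely many values.

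An **$r$-variable link MLN** has one ground clause for each set of $r$ individuals. The clause lists their dyads in lexicographic order and has mass $(r-2)!/n^{r-2}$. This is the usual scaling of exponential random graph models [30]. The type of the clause lists the attributes of its members and their **latent classes** under a map $z:\{1,\dots,n\}\to\{1,\dots,K\}$. We write the likelihood as $M_\phi(x\mid z)$. The case $r=2$ gives stochastic block models.

The **landmark net** $A_k$ has head variables $X_1<X_2$ and $k$ further variables, the landmarks, drawn independently and uniformly. Its label records the attributes and the relative order, including ties, of all $k+2$ variables. Its parents are the dyads of all pairs of variables other than the head pair, skipping ties.

**Theorem 3** *Let $n\ge r\ge2$ and $k\ge\max(1,2(r-2))$. Then $\Gamma(A_k)\le kn\log q$. For every database $x$, every class assignment $z$ and every $r$-variable link MLN of width at most $W$, the net $A_k$ satisfies*
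$$L^*(x)\ge\log M_\phi(x\mid z)-N\,\frac{2(r-2)W^2+16\log K}{k}.$$

The net does not depend on $r$, $W$ or $K$. It competes with the best class assignment chosen in hindsight, and hence with every mixture over assignments.

### 5.3 Discussion

For fixed $b$, the sweep net's table has bounded size. Its frequencies can therefore be estimated to any fixed accuracy from a number of runs of Algorithm 1 that is independent of $N$.

Evaluating the competing MLN can be hard. Replace each vertex of a cubic graph by $d$ binary atoms and each edge by $d^2$ clauses of mass $1/(3d)$. Use the potential $-W\,\mathbf 1[x_u=x_v]$. Then $\eta=1/(3d)$. By multilinearity, $U$ is maximized by giving all copies of a vertex the same value. For a constant database $x$, it follows that $-N^{-1}\log M_\phi(x)$ lies within $\log2$ of $W/2$ times the maximum cut fraction. Max-Cut is APX-hard on cubic graphs [31]. So for a large constant $W$, approximating $\log M_\phi(x)$ to within $N$ is NP-hard.

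## 6 Optimality of the Rate

Let dyads take the values $\pm1$, and consider the link MLN of width 2 given by
$$M_\triangle(x)\propto\exp\Big(\frac1n\sum_{i<j<l}x_{ij}x_{jl}x_{il}\Big).$$

**Theorem 4** *Fix $k\ge1$ and a finite label set. For each $n$, take any net on the dyads in which the parents in each grounding involve at most $k$ individuals outside the child. Suppose the probability that $V$ is its own parent tends to zero. Then for all large $n$ there is a database $x$ with*
$$L^*(x)\le\log M_\triangle(x)-\frac{N}{100k}.$$

A net with at most $m$ parents has $k\le2m$. The sweep net and the landmark net have own-parent probability $O(1/n)$ on this system. So the rates $1/b$ in Theorem 2(a) and $1/k$ in Theorem 3 are optimal up to constants.

## 7 Conclusion and Future Work

For diffuse MLNs of bounded width, a recursive directed model fitted by counting attains the maximum log-likelihood up to an arbitrarily small loss per atom. The loss in pseudo-likelihood is inversely proportional to the number of parents, and the price of cycles is of lower order.

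The results have three limits. First, they concern the nets constructed here, and we do not show that the learn-and-join search of [1] finds equally good ones. Second, the constant $\Lambda$ is doubly exponential in $W$, and we obtain polynomial dependence only for link data. Third, the guarantee does not become tight on graphs of bounded degree, where even one recursive parent can have a price linear in $N$. A polynomial dependence on $W$ for all diffuse systems would be the most useful next step.

## 8 Proofs

We use the Gibbs variational inequality: for every family $\mu=(\mu_v)$,
$$\log Z_\phi\ge U(\mu)+\sum_vH(\mu_v).\tag{3}$$
Total variation distance between laws is written TV.

**Proof of Lemma 1.** Given the groundings and $F$, let
$$Q_{\gamma,F}(x)=q^{-|F|}\prod_{v\notin F}\theta\big(x_v\mid c(\gamma_v,x)\big).$$
Deleting the edges into $F$ leaves an acyclic graph, so this is the distribution of a Bayes net. Let $Q_\theta=\mathbb E\,Q_{\gamma,F}$. Jensen's inequality and $\log\theta\le0$ give
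$$\log Q_\theta(x)\ge\mathbb E\log Q_{\gamma,F}(x)\ge L_\theta(x)-\mathbb E|F|\log q.$$
Exponentiating and summing over $x$ bounds $Z_\theta$. ∎

**Proof of Theorem 1.** If $G_0$ is acyclic, so is every ground graph. Lemma 1 then applies with $F=\emptyset$.

*Upper bound.* Choose a uniformly random set of individuals, the *core*, whose size is the number of variables of $B$. Each atom grounds the remaining variables of its rule uniformly and injectively inside the core, avoiding its own arguments. This procedure is invariant under permutations of the population that fix those arguments. Hence each atom's grounding has the required uniform law.

The non-core arguments of a parent form a subset of those of its child. Along a ground cycle they therefore form one fixed set, of size $j$ say. Their positions trace a closed walk in $G_j$, so $j\le e$. Thus the atoms with at most $e$ non-core arguments meet every cycle. There are $O(n^e)$ of them, and Lemma 1 applies.

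*Lower bound.* Fix the simple cycle in the statement. Let $\chi$ assign a bit to each set of $e$ individuals. Define a database $x^\chi$ in which $f(\mathbf a)$ stores the bits $\chi(\{a_i:i\in I\})$, one for each vertex $(f,I)$ on the cycle. These bits fit in the range by assumption. Functors off the cycle are constant.

The edge leaving $(f,I)$ identifies a parent that stores the same bit in a fixed coordinate, under every grounding. So one deterministic table, which copies these bits, has $L_\theta(x^\chi)=0$ for all $\chi$. Distinct $\chi$ give distinct databases. Hence $Z_\theta\ge2^{\binom ne}$. ∎

**Proof of Proposition 1.** By (1), $\mu$ is continuous. So $p$ is continuous and $\mu$ is continuously differentiable. The function $U$ is multilinear, and $h_{v,t}$ differs from $\log p_{v,t}$ by a constant. Therefore
$$\frac d{dt}U(\mu(t))=\sum_v\langle h_{v,t},\,p_{v,t}-\delta_{x_v}\rangle=-\sum_v\big(H(p_{v,t})+\log p_{v,t}(x_v)\big).$$
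Concavity of entropy gives $H(\mu_v(1))\ge\int_0^1H(p_{v,t})\,dt$. Integrate the derivative and apply (3) to $\mu(1)$. This yields
$$\log Z_\phi\ge U(x)-\sum_v\int_0^1\log p_{v,t}(x_v)\,dt,$$
which is the claim. ∎

**Proof of Theorem 2.** For the analysis, let all calls run to completion even after an overflow.

*Step 1: The tree is small.* Consider one Select call and the Select calls descending from it. They can be obtained by pruning a Galton–Watson tree whose offspring number is a sum of $s-1$ independent copies of $D$. The probes of this tree carry independent uniform times.

The offspring number has $L^2$ norm at most $\lambda$. So the size $T_j$ of generation $j$ satisfies $\mathbb ET_j^2\le\lambda^{2j}$. A call in generation $j$ survives the pruning only if the $j$ probe times on its ancestral line decrease, which has probability $1/j!$. The number $Y_j$ of survivors therefore satisfies
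$$\mathbb EY_j^2\le\mathbb E\,T_jY_j\le\lambda^{2j}/j!.$$
By Minkowski's inequality, the total $\sum_jY_j$ has $L^2$ norm at most $\Lambda$. In particular it is almost surely finite.

Given $v$ and $t$, the $b$ branches at the root are independent. Chebyshev's inequality gives
$$\Pr(\text{overflow})\le\frac{b\Lambda^2}{(b\Lambda)^2}=\frac1b.\tag{4}$$

*Step 2: The tree simulates the sweep.* Fix $\phi$ and $x$. We assign outputs to calls from the leaves upwards.

- Select$(u,t)$ outputs a function $\psi:\Sigma\to[-W,0]$. The value $\psi(\sigma)$ is $\phi_g$ evaluated with $\sigma$ at $u$ and the probe outputs at the other atoms. If no clause was drawn, $\psi=0$.
- A probe that makes $w$ a parent outputs $x_w$.
- Any other probe goes through its rounds in order. In each round it proposes a uniform $\sigma\in\Sigma$ and accepts with probability $\prod(1+\psi(\sigma)/W)$, taken over the Select calls of that round. It outputs the first accepted proposal.

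The last round is empty and always accepts. Continuing with further independent rounds would thus not change the output.

Let $\mu_w(t)$ be the law of the output of Probe$(w,t)$. Since probes are independent, the mean output of Select$(u,t)$ is the function $h_{u,t}$ of (2). In a round at time $t'$, a proposal $\sigma$ is accepted with probability
$$\mathbb E_{\ell\sim\mathrm{Poisson}(W)}\big(1+h_{w,t'}(\sigma)/W\big)^{\ell}=\exp h_{w,t'}(\sigma).$$
The first accepted proposal therefore has law $p_{w,t'}$. Averaging over $t'$ gives (1), so Proposition 1 applies.

*Step 3: The table.* Fix the root $v$ and its time $t$, and write $h=h_{v,t}$ and $p=p_{v,t}$. Let $\hat h$ be the average of the $b$ outputs at the root, and let $\hat p\propto\exp\hat h$. Then
$$\log\hat p(x_v)=\log p(x_v)+(\hat h-h)(x_v)-\log\sum_\sigma p(\sigma)\exp\big((\hat h-h)(\sigma)\big).$$
The middle term has mean zero. By Hoeffding's lemma, each exponential has mean at most $\exp(W^2/(8b))$. Jensen's inequality now gives
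$$\mathbb E\log\hat p(x_v)\ge\log p_{v,t}(x_v)-\frac{W^2}{8b}.\tag{5}$$

Without overflow, $\hat p$ is a function of $\phi$, the context, and the proposals and acceptance coins. Define $\theta_\phi(\cdot\mid c)$ as its average over the proposals and coins. On overflow let $\theta_\phi$ be uniform. This table does not depend on $v$ or $x$.

By Jensen's inequality, (4) and $\log\hat p\le0$,
$$\mathbb E\log\theta_\phi(x_v\mid c)\ge\mathbb E\log\hat p(x_v)-\frac{\log q}b .$$
Combine this with (5), average over $t$ and sum over $v$. Proposition 1 gives part (a).

*Step 4: One clause can be hidden in a random set.* Put $\beta=(s\Lambda^2b^2\eta)^{1/(s+1)}$. If $\beta\ge1$, take $F=\mathcal V$ in Lemma 1. If $\beta=0$, there are no parents and we take $F=\emptyset$. Otherwise let $S$ contain each atom independently with probability $\beta$.

Let $R$ be the set of atoms other than $u$ in the clause drawn by a Select call at $u$, independently of $S$. The law of $S\cup R$ has density $\mathbb E_R\,\beta^{-|R|}\mathbf 1[R\subseteq S]$ with respect to the law of $S$. If $R'$ is an independent copy of $R$, the second moment of this density is
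$$\mathbb E\,\beta^{-|R\cap R'|}\le1+\beta^{1-s}\Pr(R\cap R'\ne\emptyset)\le1+\beta^{1-s}s\eta_u .$$
By Cauchy–Schwarz,
$$\mathrm{TV}(S,S\cup R)\le\alpha_u:=\tfrac12\sqrt{s\eta_u\beta^{1-s}}.\tag{6}$$

*Step 5: The whole tree can be hidden.* Let $R_v$ be the set of all atoms probed from root $v$. Reveal the Select calls in depth-first order. Given the history, the atom of the next call is fixed. Taking the union with the atoms collected so far cannot increase the distance in (6). The triangle inequality and the finiteness of the tree give
$$\Delta_v:=\mathrm{TV}(S,S\cup R_v)\le\mathbb E\sum_{\text{calls Select}(u,\cdot)}\alpha_u .$$

Summed over all roots, the expected number of generation-$j$ calls at an atom $u=u_j$ is at most
$$b\,\frac{(\mathbb ED)^j}{j!}\sum_{u_0,\dots,u_{j-1}}\ \prod_{i=1}^j\omega(u_{i-1},u_i)\ \le\ b\,\frac{\lambda^j}{j!}.$$
Here consecutive atoms are distinct, and we used $\sum_{w\neq u}\omega(w,u)\le s-1$. The sum over $j$ is at most $b\Lambda$. By concavity of the square root,
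$$\sum_v\Delta_v\le b\Lambda\sum_u\alpha_u\le\frac{Nb\Lambda}2\sqrt{s\eta\beta^{1-s}}=\frac{N\beta}2 .$$

*Step 6: Cutting the cycles.* For each $v$, let $S'$ be a copy of $S$ that is independent of the run from $v$. Couple $S$ maximally with $S'\cup R_v$. This gives a joint law of $S$ and the run, with the correct marginals, under which $R_v\subseteq S$ with probability at least $1-\Delta_v$.

Now draw a single $S$, and draw each run from its conditional law given $S$. Let
$$F=S\cup\{v:R_v\not\subseteq S\}.$$
Every atom outside $F$ has all its parents in $F$, so $F$ meets every cycle. Also $\mathbb E|F|\le\frac32N\beta$. Lemma 1 gives part (b). ∎

**Proof of Corollary 1.** For every $\phi$ we have $L^*(x)\ge L_{\theta_\phi}(x)$. Theorem 2 then gives part (a) for $P_{\hat\theta}$, and the lower bound on $L^*$ in part (b). For $Q_{\hat\theta}$, apply Lemma 1 to the coupling just constructed.

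For the upper bound, replace each entry $\theta$ of a table by $\lceil N\theta\rceil$ and renormalize. Each entry shrinks by at most a factor $1+q/N$, so the score drops by at most $q$. There are at most $(N+1)^\kappa$ rounded tables. Hence
$$\mathbb E_{x\sim M_\phi}\frac{\exp L^*(x)}{M_\phi(x)}=\sum_x\exp L^*(x)\le(N+1)^\kappa\exp\big(q+\Gamma(B_b)\big).$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** Give all dyads the same landmarks, and let $F$ consist of the dyads that contain a landmark. Every parent lies in $F$, and $|F|\le kn$. Lemma 1 gives the bound on $\Gamma$.

Let $H_j$ be the entropy $H(x_V\mid C)$ with $j$ landmarks. Let $H_j^z$ be the same entropy when the label also records classes. Both are nonincreasing in $j$. Put $k'=\lceil k/2\rceil$.

*Step 1: Known classes.* We show that
$$H^z_{k'}\le-N^{-1}\log M_\phi(x\mid z)+2(r-2)W^2/k.\tag{7}$$
If $r=2$, the MLN is a product distribution given by a table on contexts without landmarks. The frequency table scores at least as well, so (7) holds.

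Let $r>2$. For an integer $t\ge0$, let $c_t(v)$ be the context with classes and $t(r-2)$ landmarks, and let $\theta_t$ be its frequency table. Put
$$\rho_t=H^z_{t(r-2)}+N^{-1}\log M_\phi(x\mid z).$$
Give all dyads the same landmarks and set $\mu_v=\theta_t(\cdot\mid c_t(v))$. Averaging (3) over the landmarks gives $N\rho_t\le U(x)-\mathbb E\,U(\mu)$.

In each clause, replace $x$ by $\mu$ one atom at a time. This yields
$$U(x)-U(\mu)=\sum_v\sum_{g\ni v}\omega(g)\,\langle\psi_{g,v},\ \delta_{x_v}-\mu_v\rangle .$$
Here $\psi_{g,v}(\sigma)\in[-W,0]$ is $\phi_g$ evaluated with $\sigma$ at $v$, with $\mu$ at earlier atoms and with $x$ at later atoms.

Draw $r-2$ new landmarks. Together with $V$ they form each clause $g\ni V$ with probability $\omega(g)$. In that case set $\psi=\psi_{g,V}$, and if there is a tie among these $r$ individuals set $\psi=0$.

Any other dyad $u$ of $g$ involves at most one head variable. So $x_u$ and $c_t(u)$ use only pairs of variables that are parents in $c_{t+1}(V)$. It follows that $\psi$, like $c_t(V)$, is a function of $c_{t+1}(V)$. Conditioning on that context and applying the inequalities of Pinsker and Jensen gives
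$$\rho_t\le\mathbb E\,\big\langle\psi,\ \theta_{t+1}(\cdot\mid c_{t+1}(V))-\theta_t(\cdot\mid c_t(V))\big\rangle\le W\sqrt{(\rho_t-\rho_{t+1})/2}.$$

Let $T=\lfloor k'/(r-2)\rfloor$, so that $T\ge k/(4(r-2))$. If $\rho_T>0$, then all earlier $\rho_t$ are positive, and for $t<T$,
$$\frac1{\rho_{t+1}}-\frac1{\rho_t}=\frac{\rho_t-\rho_{t+1}}{\rho_t\rho_{t+1}}\ge\frac2{W^2}.$$
So in every case $\rho_T\le W^2/(2T)$, which proves (7).

*Step 2: Removing the classes.* Draw $k+2$ individuals independently and uniformly, and give tied pairs a blank value. Treat the first $k'$ variables as landmarks. Let $J$ be the set of the remaining $j=\lfloor k/2\rfloor+2$ variables, and let $x_J$ list the values of the pairs inside $J$. Let $\mathcal E$ consist of the order and attributes of all variables, together with the values of all other pairs.

A pair is untied with probability $1-1/n$, and the variables are exchangeable. The chain rule, with each pair conditioned on all the others, gives
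$$H(x_J\mid\mathcal E)\ge\binom j2(1-1/n)\,H_k .$$
Revealing the classes of all $k+2$ variables and using subadditivity gives
$$H(x_J\mid\mathcal E)\le(k+2)\log K+\binom j2(1-1/n)\,H^z_{k'} .$$
We have $\binom j2\ge(k+1)(k+3)/8$ and $1-1/n\ge1/2$. Therefore $H_k\le H^z_{k'}+16(\log K)/k$. Combine this with (7) and $L^*(x)=-NH_k$. ∎

**Proof of Theorem 4.** Let $d=100k^2$. Draw independent standard Gaussian points $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ and set $x_{ij}=\operatorname{sign}\langle\zeta_i,\zeta_j\rangle$. We show that this database works with probability tending to one.

*Step 1: The MLN likelihood.* Let $Z_\triangle$ normalize the formula displayed in Section 6. The variational formula of Chatterjee and Diaconis [30, Theorem 3.1], applied to the signed triangle density, states that
$$\lim_{n\to\infty}\frac{\log Z_\triangle}N=\sup_f\Big\{\frac13\int f(a,b)f(b,c)f(a,c)+\int\mathsf h\big(f(a,b)\big)\Big\}.$$
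The supremum is over symmetric measurable $f:[0,1]^2\to[-1,1]$, and $\mathsf h(y)$ is the entropy of a sign with mean $y$. This entropy satisfies
$$\log2-y^2\le\mathsf h(y)\le\log2-y^2/2.$$
The triple integral is at most $\|f\|_2^3\le\|f\|_2^2$. So the supremum is $\log2$.

Let $\rho$ be the cosine of the angle between $\zeta_1$ and $\zeta_2$. Given these two points, $x_{13}x_{23}$ has mean $\frac2\pi\arcsin\rho$. The direction and length of a Gaussian vector are independent, so $\mathbb E|\rho|=\sqrt{2/\pi}\,/\,\mathbb E\|\zeta_1\|\ge\sqrt{2/(\pi d)}$. Hence
$$\tau:=\mathbb E\,x_{12}x_{13}x_{23}=\frac2\pi\,\mathbb E\arcsin|\rho|\ge\frac{(2/\pi)^{3/2}}{10k}.$$
By the law of large numbers for U-statistics, in probability
$$\frac{\log M_\triangle(x)}N\to-\log2+\frac\tau3\ \ge\ -\log2+\frac{0.0169}k.\tag{8}$$

*Step 2: One grounding carries little information.* Fix a grounding of the dyad $\{1,2\}$ in which it is not its own parent. Fix any positions of the further individuals involved. Let $\Pi$ be the projection onto their span, which has dimension $j\le k$. The parents' values are determined by $\Pi\zeta_1$ and $\Pi\zeta_2$.

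Write
$$\langle\zeta_1,\zeta_2\rangle=y+\langle\xi_1,\xi_2\rangle,\qquad y=\langle\Pi\zeta_1,\Pi\zeta_2\rangle .$$
Here $\xi_1,\xi_2$ are independent standard Gaussians in dimension $d-j$, independent of the projections. Given the projections and $\xi_2$, the mean of $x_{12}$ has absolute value at most $\sqrt{2/\pi}\,|y|/\|\xi_2\|$. Also $\mathbb Ey^2=j$ and $\mathbb E\|\xi_2\|^{-2}=1/(d-j-2)$. The entropy of $x_{12}$ given its parents is therefore at least
$$\log2-\frac2\pi\cdot\frac k{d-k-2}\ \ge\ \log2-\frac{0.0066}k.\tag{9}$$

*Step 3: Fitting the table does not help.* Let $\nu$ be the joint law of $(x_V,C)$ given the points. It is a random vector of fixed dimension. Let $w_i$ be the probability that individual $i$ belongs to $V$ or to one of its parents. Then $\sum_iw_i\le k+2$, so the set $I=\{i:w_i>n^{-1/2}\}$ has at most $(k+2)\sqrt n$ members. Put $\bar\nu=\mathbb E[\nu\mid\zeta_i,\,i\in I]$.

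Changing $\zeta_i$ changes each coordinate of $\nu$ by at most $w_i$. By the Efron–Stein inequality, the conditional variance of each coordinate is at most
$$\sum_{i\notin I}w_i^2\le(k+2)/\sqrt n.$$
Thus $\nu-\bar\nu\to0$ in probability.

The vector $\bar\nu$ is the law of $(x_V,C)$ when the atom, its grounding and the points outside $I$ are all random. With probability $1-o(1)$, the dyad $V$ avoids $I$ and is not its own parent. Condition further on $V$, its grounding and the positions of the further individuals. Then (9) shows that under $\bar\nu$,
$$H(x_V\mid C)\ge\log2-0.0066/k-o(1).$$

Conditional entropy is uniformly continuous on a finite-dimensional simplex. So with probability tending to one,
$$\frac{L^*(x)}N\le-\log2+\frac{0.0067}k .$$
Comparison with (8) proves the theorem. ∎
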